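# Losing One's Place: Optimal Regret for Adversarial Bandits with a Giving Up Option

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that runs one action at a time under a time budget $T$ and may abandon a slow action at the cost of its reward. The known guarantees for this problem assume i.i.d. rewards and delays. We instead let an oblivious adversary assign a reward and a delay to every action and starting time. Let $\mathrm{OPT}$ be the reward of the best constant choice of action and waiting time. We give an algorithm, Wait-Shift, whose regret is
$$O\!\left(\mathrm{OPT}\cdot\frac{\log(2T/\mathrm{OPT})}{\log T}\right),$$
however long the delays are and without knowledge of $\mathrm{OPT}$. We prove a matching lower bound at every reward level up to $T/\mathrm{polylog}\,T$, already for a single action. Consequently, a $1-o(1)$ fraction of the best constant policy's reward can be guaranteed exactly when that policy earns $T^{1-o(1)}$.

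## 1 Introduction

Giving up on an action has a cost beyond the forfeited reward. It changes when the next action starts, and hence when every later action starts. Under i.i.d. outcomes this cost is zero. When outcomes depend on the clock, it can dominate the regret.

Think of an employer who posts tasks to a crowdsourcing platform and withdraws any task that exceeds a timeout. The speed and quality of the work depend on who is online when the task is posted. Each fixed timeout therefore leads to its own sequence of posting times. After trying one timeout for a while, the employer no longer knows when another timeout would have posted its tasks. Can the employer still do nearly as well as the best one?

We ask this question in the *Farewell to Arms* (F2A) framework of Sharoff, Mehta and Ganti (2020), where an agent picks one of $K$ macro-arms together with one of $D$ waiting times. We keep their actions, feedback and benchmark, and remove their stochastic assumption.

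For $D=1$ this is the adversarial bandit problem, where the relative loss vanishes once $\mathrm{OPT}\gg K\log K$ (Auer et al., 2002). With long delays the answer is very different. Even when $K=1$ and $\mathrm{OPT}$ is of order $T^{0.99}$, every agent can be made to lose a constant fraction of $\mathrm{OPT}$.

The paper makes the following contributions.

- We reduce adversarial F2A to a game whose only decision is when to restart (Section 4), and give a recursive algorithm for it (Section 5).
- We prove the regret bound stated in the abstract for all $K\le\sqrt T$ (Section 6). It does not depend on $D$ and is always $O(T/\log T)$.
- We show that no algorithm improves on it by more than a constant factor at any reward level up to $T/\mathrm{polylog}\,T$ (Section 7).

## 2 The adversarial Farewell to Arms framework

Before play begins, an adversary fixes a reward $V_{k,t}\in[0,1]$ and a delay $\tau_{k,t}\in[D]$ for every macro-arm $k\in[K]$ and round $t\in[T]$. Starting from $t=1$, each epoch proceeds as follows.

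1. The agent selects a pair $(k,j)\in[K]\times[D]$.
2. The pull occupies $\min\{\tau_{k,t},j\}$ rounds, beginning with round $t$.
3. If $\tau_{k,t}\le j$ and the pull ends by round $T$, the agent collects and observes $V_{k,t}$. Otherwise it collects nothing. The next epoch begins in the first free round.

The agent sees the clock and knows $T$, $K$ and $D$. A *constant policy* selects the same pair in every epoch, and $\mathrm{OPT}$ is the largest total reward of a constant policy. The regret is
$$R_T=\mathrm{OPT}-\mathsf E[\text{total reward of the agent}].$$

Logarithms are natural unless a base is shown. The symbols $c$, $C$ and $O(\cdot)$ refer to positive absolute constants.

## 3 Related work

Sharoff et al. (2020) prove logarithmic regret for stochastic F2A by estimating each pair's ratio of mean reward to mean waiting time. Cayci, Eryilmaz and Srikant (2019, 2020) study closely related stochastic models with interruptions. Luby, Sinclair and Zuckerman (1993) treat restarts under an unknown but fixed runtime distribution. In all these models, the value of a pull does not depend on its starting time.

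Adversarial outcomes appear in bandits with knapsacks (Immorlica et al., 2019) and in learning restart strategies (Gagliolo and Schmidhuber, 2007). There, outcomes are indexed by the number of the pull or of the problem instance, so the agent knows where its benchmark is in the sequence.

The closest work is that of Feige, Koren and Tennenholtz (2017), who identified the difficulty of competing with policies whose internal states the learner cannot track. For $k$ policies with $S$ states they prove regret
$$O\big(\sqrt{kS}\;T\log\log T/\log^{1/4}T\big),$$
and for $k=S=3$ they prove a lower bound of $\Omega(T/\log^{3/2}T)$. A constant F2A policy has such a hidden state, namely the time left in its current pull. This state can take $D$ values, and a bound of the above form is vacuous once $D$ or $T/\mathrm{OPT}$ exceeds a small power of $\log T$.

We borrow two devices from Feige et al.: playing at a random time scale, and hiding trajectories by random permutations. Their lower bound and ours both build on the multiscale noise of Dekel et al. (2014). Our algorithm is a recursive form of the win-stay, lose-shift rule (Robbins, 1952). Its analysis uses a size-biased path, in the manner of Lyons, Pemantle and Peres (1995). The rewards in our lower bound form a multiplicative cascade (Kahane and Peyrière, 1976).

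## 4 A restart game for F2A problems

Let $B=M=\lceil T^{1/16}\rceil$. Divide time into *blocks* of $B$ rounds and *phases* of $M$ blocks, so that a phase has length $\ell=BM$. Within a phase the agent uses one pair $(k,j)$.

To *restart* at the beginning of a block, the agent abandons its current pull and draws an offset $\omega$. With probability $1/2$ the offset is uniform on $\{0,\dots,B-1\}$, and otherwise it is uniform on $\{0,\dots,T-1\}$. The agent passes $\omega$ rounds using pulls of waiting time $1$, whose rewards it ignores. It then pulls $(k,j)$ repeatedly until the next restart or the end of the phase.

The *payoff* of a block is $1/B$ times the reward of those pulls of $(k,j)$ that both begin and end inside it. Payoffs lie in $[0,1]$.

This is compatible with announcing each waiting time in advance. No reward is observed while a pull is pending. Having drawn its coins beforehand, the agent can compute when it would interrupt the pull, and shorten the announced waiting time accordingly.

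Let $(k^*,j^*)$ be a best constant policy. Fix a phase, let $f^*(t)$ be this policy's payoff in block $t\in[M]$, and put $u(t)=f^*(t)+1/T$. Call a restart at block $t$ *good* if, left undisturbed, it pays at least $f^*(t)/2$ in block $t$ and exactly $f^*(t')$ in every later block $t'$ of the phase.

**Lemma 1.** *For the pair $(k^*,\min\{j^*,\ell\})$, a restart at block $t$ is good with probability at least $u(t)/4$.*

The proof is in Appendix A. The lemma explains why $D$ plays no role: wherever the benchmark earns a lot, it starts many pulls and is easy to join.

## 5 Wait-Shift

The agent cannot tell whether a restart was good. It can only compare consecutive stretches of play and prefer to continue the better one. Let $\gamma>0$ be a small absolute constant, fixed in Appendix B, and define
$$\psi(v,b)=\min\{v/b,\,2\}-1\in[-1,1].$$

The procedure $\mathrm{Run}(i,t)$ plays the window of $3^i$ blocks that begins at block $t$. Its *score* is $1/T$ plus its average payoff over that window. To *hold* means to finish the window without restarting.

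> **Procedure $\mathrm{Run}(i,t)$**
>
> If $i=0$, restart and play block $t$. Otherwise:
> 1. Call $\mathrm{Run}(i-1,t)$, with score $X_1$. With probability $1/3$, hold and return.
> 2. Call $\mathrm{Run}(i-1,t+3^{i-1})$, with score $X_2$. With probability $\frac12\big(1+\gamma\,\psi(X_2^\gamma,X_1^\gamma)\big)$, hold and return.
> 3. Call $\mathrm{Run}(i-1,t+2\cdot3^{i-1})$.

> **Algorithm Wait-Shift**
>
> Let $n=\lfloor\frac12\log_3M\rfloor$. In each phase:
> 1. Let Exp3 choose a pair $(k,j)\in[K]\times[\min\{D,\ell\}]$.
> 2. Draw $i$ uniformly from $\{0,\dots,n-1\}$ and $t$ uniformly from $[3^i]$.
> 3. Call $\mathrm{Run}(i,t),\mathrm{Run}(i,t+3^i),\dots$ while the windows fit in the phase.
> 4. Report the total payoff of these windows, divided by $M$, to Exp3.

Leftover rounds are passed with waiting time $1$. We assume throughout that $T$ exceeds an absolute constant, since the upper bound is otherwise trivial.

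## 6 Expected regret of Wait-Shift

### 6.1 Bound on the loss summed over scales

The adversary can make any one level $i$ perform badly. The next lemma shows that it cannot do so at many levels.

For the analysis, extend the phase periodically, and let every trajectory pay $f^*$ once it passes the end of the period in which it began. Lemma 1 remains valid. Let $a_i(t)$ be the average of $u$ over the window of $\mathrm{Run}(i,t)$, and let $X_i(t)$ be the score of that call. Let $\bar u$ be the average of $u$ over the phase, and put
$$H=M\bar u\log(8/\bar u).$$

**Lemma 2.** *For the pair in Lemma 1,*
$$\sum_{i=0}^{n-1}\sum_{t=1}^M\big(a_i(t)-\mathsf E X_i(t)\big)\le CH.$$

The proof is in Appendix B. Roughly, a level that loses a fraction $\rho$ of the benchmark's reward multiplies the odds of a good restart surviving by $e^{c\rho}$. These odds start near $\bar u$, so the losses sum to $O(\log(1/\bar u))$.

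This reasoning fails when scores rise so steeply that every stretch beats its predecessor, because the comparison then carries no information. A second potential function shows that such levels are rare.

### 6.2 Regret bound

**Theorem 1.** *For every $D$, every $K\le\sqrt T$ and every instance, Wait-Shift satisfies*
$$R_T\le C\cdot\mathrm{OPT}\cdot\frac{\log(2T/\mathrm{OPT})}{\log T}.$$

The right side is read as $0$ when $\mathrm{OPT}=0$. The proof is in Appendix C.

Compared with the bound of Feige et al., this bound has no dependence on the number of hidden states, has a larger power of $\log T$ in the denominator, and scales with the benchmark's reward.

## 7 A matching lower bound

We first consider a *switching game* with $N$ chains and a table of rewards $r_{a,t}$. The player starts on a uniformly random chain. At each later step it either stays or moves to a uniformly random other chain. It sees only the rewards of the chains $a_1,a_2,\dots$ that it occupies.

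**Lemma 3.** *There are absolute constants $n_0,\sigma_0,C_1,C_2>0$ with the following property. Let $n\ge n_0$ and $0<\sigma\le\sigma_0$ satisfy $n\sigma^2\ge\log n$, and let $N\ge e^{C_1n\sigma^2}$ be even. Then there are a random table $r\in[0,\sqrt N]^{N\times2^n}$, a chain $a^*$, and an event $\mathcal E$ determined before play, such that:*

*(i) on $\mathcal E$, $\ \sum_t\max_a r_{a,t}\le C_22^n$;*

*(ii) every strategy satisfies $\ \mathsf E\big[\mathbf 1_{\mathcal E}\sum_t(r_{a^*,t}-r_{a_t,t})\big]\ge\sigma^22^n/8$.*

The proof is in Appendix D. Giving one chain a fixed advantage under multiscale noise would not suffice, because the player could keep switching until it met unusually strong evidence. We instead place a few chains on a hidden ring and rotate the ring using the same noise that supplies the evidence. The first-order evidence then telescopes across scales, on every sequence of observations.

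**Theorem 2.** *There are absolute constants $c,C_0>0$ such that the following holds for all large $T$. Let $1\le G\le T/\log^{C_0}T$, $K\ge1$ and $D\ge3\sqrt{T/G}$. For every algorithm there is an instance with $\mathrm{OPT}\le G$ and*
$$R_T\ge c\,G\,\frac{\log(T/G)}{\log T}.$$

**Corollary 1.** *Let $K\le\sqrt T$ and $D\ge3\sqrt T$.*

*(a) For $1\le G\le T/\log^{C_0}T$, the minimax regret over instances with $\mathrm{OPT}\le G$ is $\Theta\big(G\log(T/G)/\log T\big)$.*

*(b) Let $1\le G_T\le T$. Some algorithm earns $(1-o(1))\,\mathrm{OPT}$ in expectation on all instances with $\mathrm{OPT}\ge G_T$ if and only if $G_T=T^{1-o(1)}$.*

Both results are proved in Appendix E.

## 8 Conclusion and future work

When rewards and delays depend on the clock, the fraction of the benchmark's reward that an agent must forfeit is of order $\log(T/\mathrm{OPT})/\log T$. It is governed by how sparse that reward is, and it stays the same however large $D$ becomes.

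Three questions remain. First, our lower bound does not cover reward levels between $T/\mathrm{polylog}\,T$ and $T$, because the hidden ring needs polylogarithmically many chains. Second, our constants are very large, so Wait-Shift establishes a rate and is not a practical method. Third, for $\mathrm{OPT}=T^\alpha$ with fixed $\alpha<1$, we show that a constant fraction is lost but do not determine the best competitive ratio.

---

## Appendix A. Proof of Lemma 1

Suppose the offset lands on a round in which the benchmark starts a pull. Then the two trajectories agree for the rest of the phase, since all waiting times of at least $\ell$ behave alike within a phase.

The pulls counted in $f^*(t)$ have total reward $Bf^*(t)$, and each pays at most $1$. Hence at least $Bf^*(t)/2$ of them are preceded in the block by at most half of this total. Landing on any of these is good. The short offsets therefore contribute probability at least $f^*(t)/4$.

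At least one long offset is also good: the one that lands on the benchmark's next start, or $T-1$ if the benchmark starts no further pull in the phase. This contributes $1/(2T)$. ∎

## Appendix B. Proof of Lemma 2

Let $\kappa$ be a sufficiently small absolute constant, and set $\varepsilon=\kappa^2$ and $\gamma=\kappa^6$. The constants $c$, $C$ and $O(\cdot)$ do not depend on $\kappa$, while $C_\kappa$ may.

### B.1 Notation

A *node* is a pair $(i,t)$. Dropping these indices, define
$$z=X/a,\qquad x=z^\gamma,\qquad e=\Lambda(z),\quad\text{where }\Lambda(z)=\max\{1-z^\gamma,-\varepsilon\}.$$
Both $\Lambda$ and $\chi(e)=e^2/(|e|+\gamma)$ are convex. The *slack* of the node is
$$s=\mathsf E\big[\chi(e)+\varepsilon^{-1}x\,\mathbf 1\{x>1+\varepsilon\}\big].$$

We first show that
$$\gamma(1-\mathsf Ez)\le\mathsf Ee-cs.\tag{1}$$
If $x\le1+\varepsilon$, then $e-\gamma(1-z)=e-\gamma+\gamma(1-e)^{1/\gamma}$. This is at least $e/2$ when $e\ge2\gamma$, and at least $ce^2/\gamma$ when $e\le2\gamma$, by Taylor's theorem. If $x>1+\varepsilon$, then for small $\kappa$,
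$$e-\gamma(1-z)\ge x\big(\gamma(1+\varepsilon)^{1/\gamma-1}-1\big)\ge2x/\varepsilon.$$
Taking expectations gives (1).

Writing $p=\mathsf E|e|$, the definition of $s$ and Jensen's inequality give
$$\mathsf Ee^2\le2s,\qquad p\min\{p,\kappa\}\le2\kappa s,\qquad\Pr(x>1+\varepsilon)\le\varepsilon s.\tag{2}$$

For a node of positive level, the subscripts $k=1,2,3$ now refer to its three children. Put
$$q_k=\frac{a_k}{3a},\qquad\delta=\max_k|3q_k-1|,\qquad d=\sum_kq_k\log(3q_k).$$
The $q_k$ sum to $1$.

For a quantity $F$ attached to nodes, let $\langle F\rangle$ be the sum of $aF$ over all $t\in[M]$ and levels $0,\dots,n-1$. Let $\langle F\rangle'$ be the same sum over levels $1,\dots,n$. At each level the weights $a$ sum to $M\bar u\le H$. Periodicity gives
$$\langle q_kF_k\rangle'=\tfrac13\langle F\rangle,\qquad\text{and}\qquad|\langle F\rangle'-\langle F\rangle|\le2H\ \text{ if }|F|\le1.\tag{3}$$

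Since $ad=\frac13\sum_ka_k\log a_k-a\log a$, the sum $\langle d\rangle'$ telescopes. Using $u\le2$, Jensen's inequality and Pinsker's inequality,
$$\langle d\rangle'\le M\bar u\log(2/\bar u)\le H,\qquad\langle\delta^2\rangle'\le5H.\tag{4}$$

Our goal is to prove $\langle1-\mathsf Ez\rangle\le C_\kappa H$.

### B.2 Following a good restart

Give independent randomness to every call in a node's recursion tree, whether or not the call is executed. Every call begins with a restart, so the children's scores $X_1,X_2,X_3$ are independent. Let $J$ be the index of the last child executed.

Mark a block of the node's window with probability proportional to $u$. It lies in child $m$ with probability $q_m$. Along the path to the marked block, define $z^*=1/2$ and $\hat e=\Lambda(1/2)$ at level $0$, and at higher levels
$$z^*=\sum_{k<m}q_kz_k+q_mz_m^*+\sum_{k>m}q_k,\qquad\hat e=\sum_{k<m}q_ke_k+q_m\hat e_m.\tag{5}$$

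Say that the marked block *survives* if its restart is good and $J=m$ at every node of the path. In that case the node's score is at least $az^*$. Given the mark, both $z^*$ and $\hat e$ depend only on calls off the path.

Convexity gives $\Lambda(z^*)\le\hat e$, and hence $(z^*)^\gamma\ge1-\hat e$. Also $\hat e\in[-\varepsilon,1]$. With expectations that include the mark, put
$$\hat s=\mathsf E\chi(\hat e),\qquad r=\Big(\mathsf E\big(1-(z^*)^\gamma\big)_+-4\gamma\Big)_+.$$
The first two inequalities of (2) also hold for $(\hat e,\hat s)$. Finally, define
$$\psi^*=\psi\big((a_2z_2^*)^\gamma,X_1^\gamma\big),\qquad\psi_2=\psi(X_2^\gamma,X_1^\gamma),$$
$$I=q_2\,\mathsf E\log(1+\gamma\psi^*)+q_3\,\mathsf E\log(1-\gamma\psi_2),$$
$$\mathrm{Err}=\kappa\sum_kq_k(s_k+\hat s_k)+\delta^2/\varepsilon^2.$$

**Lemma 4.** $\langle I\rangle'\le H$.

*Proof.* Fix a root of level $n$ and weight $a$, fix a block $t$ in its window, and condition on all calls off the path to $t$. Given survival up to a child on the path, its parent chooses $J=m$ with probability at least $\pi$, where
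$$3\pi=1,\quad1+\gamma\psi^*,\quad1-\gamma\psi_2\qquad\text{for }m=1,2,3\text{ respectively}.$$
Here we used that $\psi$ is nondecreasing in its first argument.

At most one block survives. By Lemma 1,
$$1\ge\sum_t\frac{u(t)}4\,\mathsf E\prod_{\text{path to }t}\pi=\frac a4\,\mathsf E\prod_{\text{marked path}}3\pi.$$
By Jensen's inequality, the expected sum of $I$ along the marked path is at most $\log(4/a)$.

Multiply by $a$ and sum over the $M$ roots. A node of level $i$ and weight $\tilde a$ lies below $3^{n-i}$ roots, and each contributes weight $3^{i-n}\tilde a$. So the left side becomes $\langle I\rangle'$. The right side is at most $H$ by concavity. ∎

**Lemma 5.** *We have*
$$\langle\mathrm{Err}\rangle'\le C\kappa\langle s\rangle+C_\kappa H,\qquad\langle r\rangle\le CH,\qquad\langle\mathsf E\hat e\rangle\le\tfrac12\langle\mathsf Ee\rangle+C\langle\mathrm{Err}\rangle'+CH.$$

*Proof.* By (5) and convexity, $\hat s\le\sum_kq_k(q_k\hat s_k+s_k)$. Also $\hat s\le1$, and $q_k\le1/2$ when $\delta\le1/2$. Hence at every node
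$$\hat s\le\sum_kq_k(\hat s_k/2+s_k)+4\delta^2.$$
By (3) and (4), $\langle\hat s\rangle\le2\langle s\rangle+CH$. This gives the first claim.

Next, $z^*\ge q_3$ if $m<3$, and $z^*\ge q_3z_3^*$ if $m=3$. When $\delta\le1/2$ we have $1/6\le q_3\le1/2$, so
$$\mathsf E\big(1-(z^*)^\gamma\big)_+\le2\gamma+q_3\,\mathsf E\big(1-(z_3^*)^\gamma\big)_+.$$
Thus $r\le q_3r_3+4\delta^2$ at every node, which gives the second claim.

Finally, (5) gives
$$\mathsf E\hat e=\sum_kq_k\Big(q_k\mathsf E\hat e_k+\sum_{m>k}q_m\,\mathsf Ee_k\Big)\le\sum_kq_k\Big(\tfrac13\mathsf E\hat e_k+\tfrac{3-k}3\mathsf Ee_k\Big)+C\,\mathrm{Err}.$$
The inequality uses $\delta|e|\le\kappa e^2+\delta^2/\kappa$ and (2). Summing with (3),
$$\langle\mathsf E\hat e\rangle\le\tfrac13\langle\mathsf E\hat e\rangle+\tfrac13\langle\mathsf Ee\rangle+C\langle\mathrm{Err}\rangle'+2H,$$
which gives the third claim. ∎

### B.3 Uninformative comparisons are rare

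Let $\Phi=-\log\mathsf Ex$. For a node of positive level, put
$$\mu_k=\mathsf EX_k^\gamma,\qquad\mu_2^+=\mathsf E\max\{X_1^\gamma,X_2^\gamma\}.$$
Let $\nu$ be the probability vector proportional to $(\mu_1,\mu_2^+,\mu_3)$, and let
$$\Gamma=q_2\log(\mu_2^+/\mu_2)+\mathrm{KL}(q\,\|\,\nu)\ge0.$$
Call the node *wild* if $\delta\le\varepsilon$, $\Phi_1\ge\kappa/2$ and $\Gamma\ge\varepsilon^2$.

**Lemma 6.** $\langle\mathbf 1_{\rm wild}\rangle'\le C\langle\mathrm{Err}\rangle'+C_\kappa H$.

*Proof.* We have $X\ge\frac13\max_{k\le J}X_k$. Given the children's scores, each value of $J$ has probability at least $(1-\gamma)/3$. Therefore
$$\mathsf EX^\gamma\ge3^{-\gamma}(1-\gamma)\,\frac{\mu_1+\mu_2^++\mu_3}3.$$
We also have the identities
$$\log\frac{\mu_1+\mu_2^++\mu_3}3=\sum_kq_k\log\mu_k-d+\Gamma,\qquad\log a=\sum_kq_k\log a_k-d.$$
Together these give
$$\Phi\le\sum_kq_k\Phi_k+d+4\gamma-\Gamma.$$

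Let $P=(\Phi-\kappa/4)_+$, and call the node *active* if some $\Phi_k>\kappa/8$. An inactive node is not wild and has $P\le d$. At a wild node, both $\Gamma$ and $\sum_kq_kP_k$ are at least $\varepsilon^2$. Hence every node satisfies
$$P\le\sum_kq_kP_k+d+4\gamma\mathbf 1_{\rm active}-\varepsilon^2\mathbf 1_{\rm wild}.$$

At level $0$, Lemma 1 gives $P\le\log(8/u)$, so $\sum_tuP\le H$. Summing the last display therefore yields
$$\varepsilon^2\langle\mathbf 1_{\rm wild}\rangle'\le2H+4\gamma\langle\mathbf 1_{\rm active}\rangle'.$$

If $\Phi_k>\kappa/8$, then $\mathsf Ee_k\ge\kappa/16$, so $s_k\ge c\kappa$ by (2). Either $q_k\ge1/4$ or $\delta>\varepsilon$, and in both cases $\mathrm{Err}\ge c\kappa^2$. Thus $\mathbf 1_{\rm active}\le C\,\mathrm{Err}/\kappa^2$. The lemma follows because $\gamma=\varepsilon^2\kappa^2$. ∎

### B.4 The gain at one node

**Lemma 7.** *Every node of positive level satisfies*
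$$3I/\gamma\ge3q_2(\mathsf Ee_2-\mathsf E\hat e_2)-C\big(\mathrm{Err}+q_2r_2+\mathbf 1_{\rm wild}\big).$$

*Proof.* Both $3I/\gamma$ and the first term on the right are $O(1)$. We may therefore assume that the node is not wild and that $\mathrm{Err}<1/16$. In particular, $\delta\le\varepsilon$ and $q_k\ge1/4$.

We use two elementary bounds, valid for $v\ge0$ and $b,b'>0$:
$$|\psi(v,b)-\psi(1,b)|\le4|v-1|,\qquad|\psi(v,b)-\psi(v,b')|\le4|b/b'-1|.\tag{6}$$
Set $b=(X_1/a_2)^\gamma$. Then $\psi_2=\psi(x_2,b)$ and $\psi^*=\psi((z_2^*)^\gamma,b)$.

*Case 1: $\mathsf E|e_1|\le\kappa$.* Let $\beta=\min\{1,|b-1|\}$, so that
$$\beta\le|e_1|+C\delta+\mathbf 1\{x_1>1+\varepsilon\}.$$
For $e\in[-\varepsilon,1]$ we have
$$\psi(1-e,b)=\psi(1,b)-e+O(\beta|e|),\qquad\psi(1,b)=O(\beta).$$
Indeed, if $\beta\le1/4$ then the minimum in $\psi$ is inactive, and otherwise (6) applies.

Put $\hat\psi=\psi(1-\hat e_2,b)\le\psi^*$. The variable $\psi_2$ equals $\psi(1-e_2,b)$ unless $x_2>1+\varepsilon$. Since $b$ is independent of $e_2$ and $\hat e_2$,
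$$\mathsf E\hat\psi-\mathsf E\psi_2\ge\mathsf Ee_2-\mathsf E\hat e_2-C\,\mathsf E\beta\,\big(\mathsf E|e_2|+\mathsf E|\hat e_2|\big)-C\varepsilon s_2.$$

For $0\le p_1\le\kappa$ and $p\ge0$ we have $p_1p\le p_1^2+p\min\{p,\kappa\}$. Together with (2) and $\delta p\le\kappa p^2+\delta^2/\kappa$, this bounds the last two terms by $C\,\mathrm{Err}$. Moreover,
$$\mathsf E\hat\psi^2+\mathsf E\psi_2^2\le C(s_1+s_2+\hat s_2+\delta^2).$$
Now apply $\log(1+y)\ge y-y^2$ to both terms of $I$, and replace $q_3$ by $q_2$. Each step changes the bound on $3I/\gamma$ by at most $C\,\mathrm{Err}$.

*Case 2: $\mathsf E|e_1|>\kappa$.* By (2), $s_1\ge\kappa/2$, so $\varepsilon\le8\,\mathrm{Err}$. Errors of order $\varepsilon$ are therefore allowed.

Since $\mathrm{Err}<1/16$, we have $\mathsf E[x_1\mathbf 1\{x_1>1+\varepsilon\}]\le\varepsilon s_1\le\kappa/4$. Hence
$$\mathsf Ex_1\le1-(\kappa-2\varepsilon)+\kappa/4\le1-\kappa/2.$$
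So $\Phi_1\ge\kappa/2$. The node is not wild, and so $\Gamma<\varepsilon^2$.

By Pinsker's inequality, $\mu_1$, $\mu_2$ and $\mu_2^+$ agree up to factors $1+O(\varepsilon)$. It follows that
$$\mathsf E|X_1^\gamma-X_2^\gamma|=2\mu_2^+-\mu_1-\mu_2=O(\varepsilon)\mu_1.$$
Let $\bar b=\mathsf Eb$, which is less than $1$. Independence and Jensen's inequality give
$$\mathsf E|b/\bar b-1|+\mathsf E|x_2/\bar b-1|=O(\varepsilon).$$

By (6), $\mathsf E|\psi_2|=O(\varepsilon)$. By (6) and monotonicity,
$$\mathsf E\psi^*\ge\psi(1,\bar b)-4r_2-O(\varepsilon)\ge1-\bar b-4r_2-O(\varepsilon).$$
On the other hand, $\mathsf Ee_2\le\mathsf E(1-x_2)_+\le1-\bar b+O(\varepsilon)$ and $-\mathsf E\hat e_2\le\varepsilon$. Expanding the logarithms costs $O(\gamma)$, and the claim follows. ∎

### B.5 Conclusion

Sum Lemma 7 over nodes using (3), and apply Lemmas 4, 5 and 6. This gives
$$\langle\mathsf Ee\rangle-\langle\mathsf E\hat e\rangle\le C\kappa\langle s\rangle+C_\kappa H.$$
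The third claim of Lemma 5 then gives $\langle\mathsf Ee\rangle\le C\kappa\langle s\rangle+C_\kappa H$. By (1),
$$\gamma\langle1-\mathsf Ez\rangle\le(C\kappa-c)\langle s\rangle+C_\kappa H.$$
Fixing $\kappa\le c/C$ proves Lemma 2. ∎

## Appendix C. Proof of Theorem 1

If $\mathrm{OPT}\le T^{63/64}$, the theorem follows from $R_T\le\mathrm{OPT}$. Assume otherwise.

Consider a phase played with the pair of Lemma 1. Given $i$, each window that fits in the phase is used with probability $3^{-i}$. The expected total payoff is therefore at least
$$\sum_{t=1}^M\big(\mathsf EX_i(t)-1/T\big)-3^i.$$
Averaging over $i$ and applying Lemma 2, this falls short of $\sum_tf^*(t)$ by at most $CH/n+\sqrt M$.

Multiply by $B$ and sum over phases. The quantities $\ell\bar u$ sum to at most $\mathrm{OPT}+1$. By concavity, the total shortfall is at most
$$\frac Cn(\mathrm{OPT}+1)\log\frac{8T}{\mathrm{OPT}+1}+\frac T{\sqrt M}.$$

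The block payoffs omit at most one benchmark reward per block boundary, together with the final incomplete phase. This costs at most $T/B+\ell$.

With $A$ actions, $P$ steps and oblivious rewards in $[0,1]$, Exp3 has expected regret at most $3\sqrt{PA\log A}$ (Auer et al., 2002). Drawing the internal randomness of every phase and pair in advance makes our reward table oblivious. So Exp3 costs $O(\ell\sqrt{KT\log T})$.

All terms other than the first are $O(T^{31/32})$, which is $O(\mathrm{OPT}/\log T)$. Since $n\ge c\log T$, the theorem follows. ∎

## Appendix D. Proof of Lemma 3

The notation in this appendix is independent of Appendix B. We choose constants in the following order: $A$ large, then $c_0$ and $\sigma_0\le A^{-2}$ small, then $C_1$, $C_2$ and $n_0$ large.

### D.1 Construction

Let $S=\lceil2\pi\sqrt{n/c_0}\rceil$ and $h=2\pi/S$. Then $nh^2\le c_0$ and $h\le\sigma$.

There are $S$ *ring* chains, labelled by the angles in $h\mathbb Z/2\pi\mathbb Z$. The other $N-S$ chains form the *bulk* and carry the label $\circ$, with the convention $\circ\pm h=\circ$. For an angle $\alpha$ put
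$$|\alpha|=1,\qquad f(\alpha)=\sigma\cos\alpha,\qquad F(\alpha)=2(\sigma/h)\sin\alpha,$$
and set $|\circ|=f(\circ)=F(\circ)=0$.

Let $w_0$ be the standard logistic density, and let $w$ be its convolution with the uniform law on $[-A\sigma,A\sigma]$. Put $W=w\otimes w$ and $b=-w'/(4w)$. Then $|b|\le1/4$ and $\log w$ has bounded second derivative. Any derivative of bounded order of $w_0$ or $w$, translated by at most $1$, is $O(w)$ pointwise.

The $2^n$ steps are the leaves of a binary tree, and each chain has a *value* at each node. A node is either *live* or *frozen*. A live node has a center $c$ and a labelling of the chains, and a chain labelled $\alpha$ has value $c+f(\alpha)$ there. The root is live, its center has density $w$, and $a^*$ is the chain with root label $0$.

A live node generates its two children in one of the following ways.

- **Rotation**, with probability $1-3h^2$. Draw $\xi=(\xi_1,\xi_2)\sim W$. Then draw $\Delta\in\{\pm1\}^2$ with probability
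$$\pi(\Delta\mid\xi)=\tfrac14\big(1+\Delta_1b(\xi_2)-\Delta_2b(\xi_1)\big).$$
Child $j$ is live, has center $c+\xi_j$, and has all labels increased by $h\Delta_j$.

- **Freezing of type $j\in\{1,2\}$**, with probability $h^2$ each. Draw $\xi\sim W$. Give the chains signs $e=\pm1$, exactly half of them positive, so that a chain labelled $\alpha$ is positive with probability $(1+g_j(\alpha,\xi))/2$. Its value is $c+\xi_j+eA\sigma$ in child $j$ and $c+\xi_{3-j}$ in the other child.

- **Freezing of type $0$**, with probability $h^2$. Draw $\xi\sim W_0$. Every chain has value $c+\xi_j$ in child $j$. We also assign uniformly random balanced signs, which have no effect.

After freezing, both children are frozen. A frozen node has frozen children, whose values are obtained by adding one draw from $W$, common to all chains. At leaf $t$, the *signal* $Y_{a,t}$ is the value of chain $a$ plus one more common draw from $w$.

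The functions $g_j$ will average to zero over the $N$ chains. Balanced signs with the required marginals then exist, because the polytope $\{p\in[0,1]^N:\sum_ap_a=N/2\}$ has integral vertices. We take their law to depend on the chains only through their labels, and to be symmetric among bulk chains.

**Lemma 8.** *One can choose $g_j$ and $W_0$ as above, with $|g_j|\le1/2$ and $W/2\le W_0\le2W$, so that for every chain the pair of increments of its value from a live node to the two children has density $W$.*

*Proof.* Let $\mathsf T_v$ denote translation by $v$. Write $[\rho]$ for an operator obtained by integrating operators $\mathsf T_v\partial^m$, with $\|v\|_\infty\le1$ and $m$ bounded, against a signed measure of total variation $O(\rho)$. The constants in this proof do not depend on $A$, because $A^2\sigma\le1$.

Fix a label $\alpha$. Write $f=f(\alpha)$ and $f_\pm=f(\alpha\pm h)$, and put
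$$\mathsf A=\tfrac12(\mathsf T_{f_+}+\mathsf T_{f_-}),\qquad\mathsf B=\tfrac12(\mathsf T_{f_+}-\mathsf T_{f_-}).$$
Under rotation, the two child values minus $c$ have density
$$P_\alpha=\big(\mathsf A\otimes\mathsf A-\tfrac14\mathsf B\otimes\partial\mathsf A+\tfrac14\partial\mathsf A\otimes\mathsf B\big)W.$$

Taylor's formula with integral remainder gives
$$\mathsf A=\mathsf T_f+\partial[\sigma h^2],\qquad\mathsf B=-\tfrac12(f_+-f_-)\,\partial\mathsf T_f+\partial^2[\sigma^2h^2].$$
The leading parts of the two terms containing $\mathsf B$ cancel. With $\mathsf U=\mathsf T_f\otimes\mathsf T_f$, we get
$$\mathsf UW-P_\alpha=\partial_1[\sigma h^2]W+\partial_2[\sigma h^2]W.$$

Let $\mathsf M_j=\frac12(\mathsf T_{A\sigma}+\mathsf T_{-A\sigma})$ and $\mathsf D_j=\frac12(\mathsf T_{A\sigma}-\mathsf T_{-A\sigma})$, acting in coordinate $j$. Freezing of type $j$ yields the density $\mathsf M_jW+\mathsf D_j(Wg_j)$. We need the mixture of all four cases to equal $\mathsf UW$. This is the equation
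$$W_0-W+\sum_{j=1}^2\mathsf D_j(Wg_j)=R_\alpha,\tag{7}$$
where
$$R_\alpha=\frac{1-3h^2}{h^2}(\mathsf UW-P_\alpha)+(3\mathsf U-1-\mathsf M_1-\mathsf M_2)W.$$

By the previous estimate and Taylor's formula, $R_\alpha=\sum_j\partial_j\mathsf G_{j,\alpha}W$ with $\mathsf G_{j,\alpha}=[\sigma]$. Let a bar denote the average over all $N$ chains. Put $W^{(1)}=w_0\otimes w$ and $W^{(2)}=w\otimes w_0$. The definition of $w$ gives $\mathsf D_jW^{(j)}=-A\sigma\,\partial_jW$. Hence (7) is solved by
$$W_0=W+\bar R,\qquad g_j(\alpha,\cdot)=-\frac{(\mathsf G_{j,\alpha}-\bar{\mathsf G}_j)W^{(j)}}{A\sigma W}.$$

Here $\int\bar R=0$, $|\bar R|\le C\sigma W$ and $|g_j|\le C/A$, and $g_j$ averages to zero over the chains. Taking $A$ large and $\sigma_0$ small completes the proof. ∎

Thus, below any node, every single chain follows the same branching random walk, started from its own value.

### D.2 The player cannot find the ring

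**Lemma 9.** *Even if the player observes the signals, the probability that $a_t$ is a ring chain is at most $N^{-1/2}$, for every $t$.*

*Proof.* We may assume that the strategy is deterministic and never switches after step $t$. Fix a sequence of observed signals. It determines the switching times, so its likelihood can be computed with these times held fixed.

Consider a live node with center $c$, and suppose the chain played at its first step has label $\alpha$. Let $\mathcal L(c;\alpha,\beta)$ be the joint density of the observations in the node and the event that the chain played at its last step has label $\beta$. Labels are read at this node. The quantity is well defined by the symmetry among bulk chains. Put $\mathcal H(y)=\mathcal L(y;\circ,\circ)$.

If there is no switch between two steps of the node, Lemma 8 gives
$$\mathcal L(y-f(\alpha);\alpha,\beta)=\mathbf 1\{\alpha=\beta\}\,\mathcal H(y).\tag{8}$$
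Otherwise we claim that, at height $i$,
$$\mathcal L\Big(y-\tfrac{f(\alpha)+f(\beta)}2;\alpha,\beta\Big)\le\Omega_i^{|\alpha|+|\beta|}\,N^{-|\beta|}\,e^{F(\alpha)-F(\beta)}\,\mathcal H(y),\tag{9}$$
where $\Omega_i=256\exp(2\sigma/h+C'\sigma^2i)$ for an absolute constant $C'$.

Since $\sigma/h=O(\sigma\sqrt n)$ and $n\sigma^2\ge\log n$, a large $C_1$ ensures that
$$4S\Omega_n^4/\sigma^2\le\sqrt N.\tag{10}$$

We prove (9) by induction on $i$. It is vacuous at the leaves and is an equality when $\alpha=\beta=\circ$. So assume $|\alpha|+|\beta|\ge1$. We compare the two sides separately for each way of generating the children.

*Freezing.* The signs are balanced, so the law of the sequence of signs that the player meets depends only on the first sign $e$. Let $L_e(c+\xi_1,c+\xi_2)$ be the resulting density of the observations.

Given all signs met and the previous chain, the last switch lands uniformly on at least $N/2-1$ chains. So a given ring label has probability at most $4/N$, and the bulk has probability at least $1/2$. An entering bulk chain has each sign with probability at least $1/4$. Put
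$$\mathcal I(c)=\int W(\xi)\sum_eL_e(c+\xi_1,c+\xi_2)\,d\xi.$$
Conditionally on the type of freezing, $\mathcal L(c;\alpha,\beta)\le8N^{-|\beta|}\mathcal I(c)$ and $\mathcal H(y)\ge\mathcal I(y)/16$. Also $\mathcal I(c)\le2\mathcal I(y)$ when $|c-y|\le\sigma$. Since $|F|\le2\sigma/h$, these bounds give (9).

*Rotation.* Let $\alpha'$ be the label played at the end of child 1 and $\beta'$ the label played at the start of child 2, both read at the parent. Let $Q(\alpha',\beta')$ be the transition probability between them. It is the identity unless there is a switch at the midpoint. Conditionally on rotation, $\mathcal L(c;\alpha,\beta)$ equals
$$\sum_{\alpha',\beta',\Delta}Q(\alpha',\beta')\int W(\xi)\,\pi(\Delta\mid\xi)\,\mathcal L_1(c+\xi_1;\alpha+h\Delta_1,\alpha'+h\Delta_1)\,\mathcal L_2(c+\xi_2;\beta'+h\Delta_2,\beta+h\Delta_2)\,d\xi.$$

Take $c=y-(f(\alpha)+f(\beta))/2$ and apply (8) or (9) to each child. For each choice of $\alpha'$, $\beta'$ and $\Delta$, translate $\xi$ to a variable $x$ so that the resulting factors are $\mathcal H_1(y+x_1)\,\mathcal H_2(y+x_2)$. As $h\le\sigma$,
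$$\xi_1=x_1+\tfrac12\big(f(\beta)-f(\alpha')\big)+O(\sigma^2),\qquad\xi_2=x_2+\tfrac12\big(f(\alpha)-f(\beta')\big)+O(\sigma^2).$$
Write $b_j=b(x_j)$. Uniformly in $x$,
$$W(\xi)/W(x)=1-2b_1\big(f(\beta)-f(\alpha')\big)-2b_2\big(f(\alpha)-f(\beta')\big)+O(\sigma^2).\tag{11}$$

Next, $F(\alpha+h\Delta_j)-F(\alpha)=2\Delta_jf(\alpha)+O(\sigma^2)$. So the children's exponential factors multiply to $e^{F(\alpha)-F(\beta)}e^{F(\beta')-F(\alpha')}$ times
$$1+2\Delta_1\big(f(\alpha)-f(\alpha')\big)+2\Delta_2\big(f(\beta')-f(\beta)\big)+O(\sigma^2).\tag{12}$$

For fixed $x$, the point $\xi$ depends on $\Delta$ only through the $O(\sigma^2)$ terms. Hence
$$\sum_\Delta\pi=1+O(\sigma^2),\qquad\sum_\Delta\pi\Delta_1=b_2+O(\sigma),\qquad\sum_\Delta\pi\Delta_2=-b_1+O(\sigma).$$
Multiplying (11) by (12) and summing against $\pi$ gives
$$1+2(b_1-b_2)\big(f(\alpha')-f(\beta')\big)+O(\sigma^2).\tag{13}$$
The first-order terms in $\alpha$ and $\beta$ have cancelled. If there is no switch at the midpoint, then $\alpha'=\beta'$ and (13) is $1+O(\sigma^2)$.

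If there is a switch at the midpoint, then $Q(\alpha',\beta')\le(2/N)^{|\beta'|}$. The product of $Q$, $e^{F(\beta')-F(\alpha')}$ and (13) is then at most
$$(1+C\sigma^2)\,\Omega_{i-1}^{|\alpha'|+|\beta'|}N^{-|\beta'|}.$$

So, apart from one factor $1+C\sigma^2$, each of the three links $\alpha\to\alpha'\to\beta'\to\beta$ is either the identity or contributes at most $\Omega_{i-1}^{|\mathrm{in}|+|\mathrm{out}|}N^{-|\mathrm{out}|}$. At least one link is of the second kind. There are at most two free intermediate labels, and summing over one costs a factor $1+S\Omega_n^2/N\le1+\sigma^2$. Under rotation, the left side of (9) is therefore at most
$$e^{C\sigma^2}\,\Omega_{i-1}^{|\alpha|+|\beta|}N^{-|\beta|}\,e^{F(\alpha)-F(\beta)}\int W(x)\,\mathcal H_1(y+x_1)\,\mathcal H_2(y+x_2)\,dx.$$

Keeping only the term $\alpha'=\beta'=\circ$ shows that, under rotation, $\mathcal H(y)$ is at least $Q(\circ,\circ)\ge1-\sigma^2$ times the same integral. This proves (9).

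At the root, integrate (8) or (9) against the density $w$ of the center. A shift by at most $\sigma$ changes $w$ by a factor of at most $2$. The first chain is in the bulk with probability $1-S/N\ge1/2$. Hence, for every sequence of observations, the posterior probability of ending on the ring is at most $4S\Omega_n^4/N$. By (10) this is at most $N^{-1/2}$. ∎

### D.3 Rewards

Let $m(\sigma)=\int e^{\sigma x}w(x)\,dx$, and define
$$r_{a,t}=\min\big\{e^{\sigma Y_{a,t}}/m(\sigma)^{n+2},\ \sqrt N\big\}.$$
Let $Z_t$ be the same quantity without the cap, for one fixed bulk chain, and let $\bar Z=2^{-n}\sum_tZ_t$.

Put $\lambda=m(2\sigma)/m(\sigma)^2=1+O(\sigma^2)$. By Lemma 8, $\mathsf EZ_t=1$ and $\mathsf EZ_t^2=\lambda^{n+2}\le N^{1/4}$. Two independent uniform leaves share their first $k$ edges with probability $2^{-k}$, so
$$\mathsf E\bar Z^2\le\lambda^2\sum_{k\ge0}(\lambda/2)^k\le C.$$

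All signals at a leaf lie within $2A\sigma$ of each other. Therefore
$$r_{a,t}\le2Z_t,\qquad|r_{a,t}-r_{a',t}|\le CA\sigma^2Z_t.\tag{14}$$

If leaf $t$ is live, let $\theta_t$ be $h$ times the sum of the rotation signs along its path. Given that the leaf is live, these signs are independent, symmetric, and independent of the center increments on the same path. This follows from $\int bw=0$.

Let $\mathcal G_t$ be the event that leaf $t$ is live, $|\theta_t|\le1$, $Z_t\le\sqrt N/2$, and $a_t$ is in the bulk. On $\mathcal G_t$,
$$r_{a^*,t}-r_{a_t,t}=Z_t\big(e^{\sigma^2\cos\theta_t}-1\big)\ge\sigma^2Z_t/2.$$

We have $\mathsf E[Z_t\mathbf 1_{\rm live}]=(1-3h^2)^n$. For the other three conditions we use Chebyshev's inequality, the second moment of $Z_t$, and Cauchy–Schwarz with Lemma 9. Together these give
$$\mathsf E[Z_t\mathbf 1_{\mathcal G_t^c}]\le3nh^2+nh^2+2N^{-1/4}+N^{-1/8}.$$
For $c_0$ small and $n_0$ large, (14) now gives $\mathsf E[r_{a^*,t}-r_{a_t,t}]\ge\sigma^2/4$.

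Finally, let $\mathcal E=\{\bar Z\le C_2/2\}$. Claim (i) follows from (14). Discarding the complement of $\mathcal E$ changes the expected total difference by at most
$$CA\sigma^22^n\,\mathsf E\bar Z^2/C_2,$$
which is at most $\sigma^22^n/8$ for large $C_2$. This proves (ii). ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

*Parameters.* Let $N$ be the largest even integer not exceeding $\sqrt{T/G}$. Put
$$n=\lfloor\log_2(T/N-3)\rfloor,\qquad\sigma^2=c_1\log(T/G)/n.$$
Then $n=\Theta(\log T)$. Choosing $c_1$ small gives $\sigma\le\sigma_0$ and $N\ge e^{C_1n\sigma^2}$. Choosing $C_0$ large then gives $n\sigma^2\ge\log n$. So Lemma 3 applies.

Scale its table by $\eta=G/(C_22^n)$. The scaled rewards are $O((G/T)^{1/4})$, and so they lie in $[0,1]$ for large $T$.

*The instance.* For $t\ge1$ and $l\in\{0,\dots,N-1\}$, call round $(t+1)N+l$ *slot $l$ of stage $t$*. Assign the chains to the slots of each stage by independent uniform bijections.

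Suppose that chain $a$ has slot $l$ in stage $t\le2^n$ and slot $l'$ in stage $t+1$. A pull of macro-arm $1$ started in the first of these slots has reward $\eta r_{a,t}$ and delay $N+l'-l\in[1,2N-1]$. Completing it leaves the agent at the next slot of the same chain.

The pull of macro-arm $1$ in round $1$ has reward $0$ and delay $3N-2\le D$. Every other pull has reward $0$ and delay $1$.

The constant policies $(1,j)$ with $2N-1\le j\le3N-2$ enter the $N$ different slots of stage $1$ and complete every later pull. One of them follows $a^*$, so $\mathrm{OPT}\ge\eta\sum_tr_{a^*,t}$.

*Reduction to the switching game.* A pull of macro-arm $1$ started in stage $t\le2^n$ can finish only if it occupies the last round of that stage. At most one pull does so. Every other such pull is abandoned before it could have finished, and gives neither reward nor information. In particular,
$$\mathrm{OPT}\le\eta\sum_t\max_ar_{a,t},$$
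which is at most $G$ on $\mathcal E$.

We only help the agent by letting it choose one slot in each stage, collect that slot's reward, and learn the next slot of the same chain. That next slot is uniform and independent of the table and of the past, so it acts as private randomness. Choosing it keeps the agent on its chain. Choosing any other slot moves the agent to a uniformly random other chain.

This is the switching game. By Lemma 3(ii), some realization in $\mathcal E$ has
$$R_T\ge\frac{\eta\sigma^22^n}8=\frac{G\sigma^2}{8C_2}\ge c\,G\,\frac{\log(T/G)}{\log T}.$$
This proves Theorem 2. ∎

*Proof of Corollary 1.* Part (a) combines Theorems 1 and 2, since $x\log(2T/x)$ is increasing on $(0,2T/e]$.

In part (b), sufficiency follows from Theorem 1. For necessity, suppose that $G_T\le T^{1-2\zeta}$ for some $\zeta>0$ and infinitely many $T$. Apply Theorem 2 with $G=T^{1-\zeta}$. The resulting instance has $R_T\ge c\zeta G\ge c\zeta\,\mathrm{OPT}$. It also has $\mathrm{OPT}\ge R_T\ge c\zeta G\ge G_T$ for large $T$. So every algorithm loses a constant fraction of $\mathrm{OPT}$ on some instance with $\mathrm{OPT}\ge G_T$. ∎
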